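# On the number of unlabeled samples that make labeled samples exponentially valuable

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier for two classes is to be built from $l$ labeled and $u$ unlabeled samples. The class densities $f_1,f_2$ and the prior $\eta$ are unknown, and the mixture is identifiable. For $u=\infty$, Castelli and Cover showed that the risk approaches the Bayes risk $R^*$ with exponent $\alpha=-\log(2\sqrt{\eta\bar\eta}\int\sqrt{f_1f_2})$. We determine how many unlabeled samples this exponent requires. Let $\Pi(l,u)$ be the probability that the trained classifier has risk above $R^*+\varepsilon$. For compact families we give a formula for a critical ratio $\lambda^*$: when $u/l\to\lambda$, the bound $\Pi(l,u)\le e^{-\alpha l+o(l)}$ is attainable throughout the family if and only if $\lambda\ge\lambda^*$. For smooth families and $\varepsilon>0$ the critical ratio is finite. Above it, under a nonlattice condition, we obtain $\Pi(l,u)\sim\kappa e^{-\alpha l}/\sqrt{2\pi vl}$, where $v$ is a variance and $\kappa^2$ is an explicit ratio of determinants, and we prove that $\kappa$ is locally minimax. When the Bayes classifier is locally constant, the same results hold for the mean excess risk divided by $1-2R^*$. Above the critical ratio, infinitely many further unlabeled samples are therefore worth only a bounded number of labeled ones.

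## 1. Introduction

Unlabeled samples can locate the decision regions of a mixture model, while labeled samples are needed to assign a class to each region. Castelli and Cover (1995) isolated the second task by taking infinitely many unlabeled samples. For densities with common support they proved that the optimal risk satisfies

$$R(l,\infty)-R^*=e^{-\alpha l+o(l)},\qquad \alpha=-\log\Big(2\sqrt{\eta\bar\eta}\int\sqrt{f_1f_2}\Big),\qquad \bar\eta=1-\eta. \tag{1}$$

Later work treats finite $u$ for densities known up to an interchange (Castelli and Cover, 1996), normal mixtures (Ratsaby and Venkatesh, 1995), clusters (Rigollet, 2007), imperfect models (Sinha and Belkin, 2007) and many classes (Dan et al., 2018). Mey and Loog (2019) give a survey. These results bound the costs of locating and of labeling the regions. To our knowledge, none determines how small $u$ can be if the exponent $\alpha$ is to survive.

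This paper answers that question. We find the exact loss of exponent at every ratio $u/l$ (Theorem 1), and show that in smooth families the loss vanishes at a finite ratio (Theorem 2). Beyond that ratio we replace the factor $e^{o(l)}$ by its optimal asymptotic value (Theorem 3).

The closest result that we know concerns a different problem. Boroumand and Guillén i Fàbregas (2022) test a known distribution on a finite alphabet against one given through training data. Their test attains the exponents of the likelihood ratio test above a finite training ratio. They bound that ratio and find the error probabilities up to constants. We also borrow two ideas. Weighting each likelihood by the reciprocal of the error attainable with known parameters is the competitive minimax principle of Feder and Merhav (2002). Our converse for the exponent adapts the multivariate Chernoff bound of Mishra, Nussbaum and Wilde (2023).

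The setting is as follows. The classes are $\theta=\pm1$, and observations lie in a Borel subset of $\mathbb R^n$. Densities are taken with respect to a $\sigma$-finite measure, so discrete observations are allowed. Integrals over labeled samples include the sum over $\theta$. An unknown parameter $t\in T$ determines

$$p_t(x,1)=\eta f_1(x),\qquad p_t(x,-1)=\bar\eta f_2(x),\qquad q_t(x)=p_t(x,1)+p_t(x,-1).$$

The training set consists of independent samples $(X_i,\theta_i)\sim p_t$, $i\le l$, and $X_j'\sim q_t$, $j\le u$. Its law is $P_t$.

A *classifier* is a measurable function $\phi$ with values in $[-1,1]$, which decides $+1$ with probability $(1+\phi(x))/2$. With $\Delta_t=p_t(\cdot,1)-p_t(\cdot,-1)$, its risk exceeds the Bayes risk $R_t^*$ by

$$r_t(\phi)=\tfrac12\int(|\Delta_t|-\phi\Delta_t).$$

A *rule* produces a classifier $\hat\phi$ from the training set. For a tolerance $\varepsilon\ge0$ we study

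$$\Pi_t(l,u)=P_t\{r_t(\hat\phi)>\varepsilon\},\qquad R_t(l,u)-R_t^*=E_t\,r_t(\hat\phi).$$

The exponent of the first quantity in supervised learning is studied by Hendel and Feder (2024). The rule of Castelli and Cover returns the Bayes classifier or its opposite. For that rule $R_t-R_t^*=(1-2R_t^*)\Pi_t$ whenever $\varepsilon<1-2R_t^*$, so (1) is equally a statement about $\Pi_t$. We say that a rule *attains the full exponent* if $\Pi_t(l,u)\le e^{-\alpha_tl+o(l)}$ for every $t\in T$.

## 2. Classification rules with finitely many unlabeled samples

We make two standing assumptions.

**(A1)** $T$ is a compact metric space, $p_t(x,\theta)$ is positive and continuous in $t$, and $\sup_tp_t$ is integrable.

**(A2)** Distinct parameters give distinct joint distributions. Each $t$ has a mirror image $\bar t\ne t$ in $T$, with $p_{\bar t}(x,\theta)=p_t(x,-\theta)$. The mixtures are identifiable: $q_{t'}=q_t$ a.e. only if $t'\in\{t,\bar t\}$.

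Then $t\mapsto p_t$ is a homeomorphism onto its image in $L^1$, and $t\mapsto\bar t$ is continuous. Also

$$r_t(\phi)+r_{\bar t}(\phi)=1-2R_t^*>0,\qquad |r_t(\phi)-r_{t'}(\phi)|\le\|p_t-p_{t'}\|_1. \tag{2}$$

Fix $0\le\varepsilon<\min_t(\frac12-R_t^*)$. A classifier *serves* $t$ if $r_t(\phi)\le\varepsilon$. A finite set $A\subset T$ is *conflicting* if no classifier serves all its points. By (2), $\{t,\bar t\}$ is conflicting. The classifiers form a weak-* compact metrizable set on which each $r_t$ is continuous. Hence a set with no conflicting subset is served by a single classifier.

Call $\varepsilon$ *feasible* if each parameter has a neighborhood served by a single classifier. By compactness there is then a $\delta_0>0$ such that every open ball of radius $\delta_0$ is served by one of finitely many classifiers. Every $\varepsilon>0$ is feasible, by (2). The tolerance $0$ is feasible exactly when the Bayes classifier can be chosen constant near each parameter, as on a finite sample space without ties.

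Define

$$\rho_t=e^{-\alpha_t}=2\int\sqrt{p_t(x,1)p_t(x,-1)},\qquad w_t=\frac2{\rho_t}\sqrt{p_t(\cdot,1)p_t(\cdot,-1)},\qquad h_t=\frac12\log\frac{p_t(\cdot,1)}{p_t(\cdot,-1)}.$$

Thus $w_t$ is the probability density proportional to $\sqrt{f_1f_2}$, and

$$g_t(x,\theta):=p_t(x,\theta)/\rho_t=\tfrac12w_t(x)e^{\theta h_t(x)}. \tag{3}$$

Our rule uses the weighted likelihood

$$L(t)=\prod_{i\le l}g_t(X_i,\theta_i)\prod_{j\le u}q_t(X_j'),$$

for which $\int_EL(t)=\rho_t^{-l}P_t(E)$ for every set $E$ of training sets.

**Stage 1.** *Find a maximizer $\hat t$ of $L$, and compute*

$$L^*=\sup_{A\text{ conflicting}}\ \min_{t\in A}L(t),\qquad H=\{t:L(t)>L^*\}.$$

**Stage 2.** *Output a classifier that serves $H$. If $\varepsilon$ is feasible and $H$ lies in the open ball of radius $\delta_0$ about $\hat t$, choose one that serves this whole ball.*

We call this the *weighted rule*. Stage 2 is possible because $H$ has no conflicting subset. The choices can be made measurably by the measurable maximum theorem. For instance, a classifier serving $H$ is obtained by minimizing $\max_t(L(t)-L^*)_+(r_t(\phi)-\varepsilon)_+$ over $\phi$.

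To describe the performance of the rule, let $\nu$ be a probability measure on $T$ and put $g_\nu=\exp\int\log g_t\,\nu(dt)$. Define $q_\nu$ and $L_\nu$ in the same way, and let

$$a(\nu)=\log\int g_\nu,\qquad b(\nu)=\log\int q_\nu,\qquad F_\lambda(\nu)=a(\nu)+\lambda b(\nu).$$

The total mass of $L_\nu$ is $e^{la(\nu)+ub(\nu)}$. Let $W_\nu$ be the law on training sets with density proportional to $L_\nu$, and let $E_\nu$ denote its expectation.

By dominated convergence, $a$ and $b$ are continuous on the weakly compact set of all $\nu$. By Jensen's inequality and (A2), $b(\nu)\le0$, with equality exactly when $\nu$ is supported on a pair $\{t,\bar t\}$. Write $[t]$ for the point mass at $t$. On such a pair, (3) gives

$$F_\lambda\big((1-s)[t]+s[\bar t]\big)=\log\int w_t\cosh\big((1-2s)h_t\big)\ge0, \tag{4}$$

with equality exactly at $s=\frac12$. For compact $A\subset T$ set $m_\lambda(A)=\min_{\nu(A)=1}F_\lambda(\nu)$, and define

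$$\Gamma(\lambda)=\sup_{A\text{ conflicting}}m_\lambda(A),\qquad \lambda^*=\inf\{\lambda>0:\Gamma(\lambda)=0\}, \tag{5}$$

with $\inf\emptyset=\infty$. The function $\Gamma$ is nonnegative by (4). It is continuous and nonincreasing because $b$ is bounded and nonpositive.

## 3. The critical number of unlabeled samples

We first show that $\Gamma(\lambda)$ is the loss of exponent caused by having only $\lambda l$ unlabeled samples.

**Theorem 1.** *Assume (A1) and (A2).*

*(i) Let $u/l\to\lambda\in(0,\infty)$. Then*

$$\lim_{l\to\infty}\frac1l\log\ \inf_{\text{rules}}\ \sup_{t\in T}\ e^{\alpha_tl}\,\Pi_t(l,u)=\Gamma(\lambda),$$

*and the weighted rule achieves this limit. The full exponent is attainable if and only if $\lambda\ge\lambda^*$. If $\varepsilon=0$, the same holds with $R_t(l,u)-R_t^*$ in place of $\Pi_t(l,u)$.*

*(ii) If $\varepsilon$ is feasible, the full exponent is attainable whenever $u/l\to\infty$. For every $\varepsilon>0$ this remains true for an increasing countable union of families satisfying (A1) and (A2).*

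When $T=\{t,\bar t\}$ the mixture is known and $\Gamma=0$, so part (i) with $\varepsilon=0$ reduces to (1).

**Proof.** *Upper bound.* We claim that for every real $y$,

$$\int\sup\{L_\nu:F_\lambda(\nu)\le y\}\le e^{ly+o(l)}. \tag{6}$$

We use a covering argument in the manner of Wald (1949). Fix $\delta>0$. By dominated convergence, each point of the compact set $\{F_\lambda\le y\}$ has a neighborhood $U$ for which

$$a_U=\log\int\sup_{\nu\in U}g_\nu,\qquad b_U=\log\int\sup_{\nu\in U}q_\nu$$

satisfy $a_U+\lambda b_U\le y+\delta$. Finitely many such neighborhoods cover the set, and $\int\sup_UL_\nu\le e^{la_U+ub_U}$. This proves (6).

For later use, suppose $y<0$. Then (4) shows that $b<0$ on $\{F_\lambda\le y\}$, so we can also require $b_U<0$. In that case (6) holds uniformly in $u\ge\lambda l$.

If the weighted rule fails to serve $t$, then $L(t)\le L^*$. Hence $\rho_t^{-l}\Pi_t\le\int L^*$ for all $t$. Each conflicting set $A$ carries a measure $\nu$ with $F_\lambda(\nu)\le\Gamma(\lambda)$, and $\min_AL\le L_\nu$. By (6), $\int L^*\le e^{l\Gamma(\lambda)+o(l)}$.

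*Lower bound.* For any $\nu$ and $t$, monotone convergence gives

$$\frac d{ds}F_\lambda\big((1-s)\nu+s[t]\big)\Big|_{s=0+}=E_\nu\log\frac{g_t}{g_\nu}(X_1,\theta_1)+\lambda E_\nu\log\frac{q_t}{q_\nu}(X_1'), \tag{7}$$

where both expectations lie in $[-\infty,\infty)$.

Let $A$ be conflicting and let $\nu$ attain $m_\lambda(A)$. For $t\in A$ the derivative (7) is nonnegative, so both expectations are finite. By the law of large numbers, $W_\nu\{\min_AL\ge e^{-\delta l}L_\nu\}\to1$ for each $\delta>0$. Every classifier fails at some point of $A$. Therefore every rule satisfies

$$\sum_{t\in A}\rho_t^{-l}\Pi_t\ge\int\min_AL\ge e^{lm_\lambda(A)+o(l)}. \tag{8}$$

Taking the supremum over $A$ identifies the limit. If $\lambda\ge\lambda^*$, then $\Gamma(\lambda)=0$ and the full exponent is attained. If $\lambda<\lambda^*$, some conflicting $A$ has $m_\lambda(A)>0$, and by (8) the full exponent fails at one of its finitely many points.

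For $\varepsilon=0$ we have $R_t-R_t^*\le\Pi_t$. Also $\min_\phi\max_{t\in A}r_t(\phi)>0$ by compactness, so (8) holds for $R_t-R_t^*$ up to a positive factor depending on $A$. This proves (i).

*Part (ii).* Every conflicting set contains two points at distance at least $\delta_0$. Fix $\delta_1>0$. On the compact set of pairs with $\operatorname{dist}(t,t')\ge\delta_0$ and $\operatorname{dist}(t,\overline{t'})\ge\delta_1$, the value $b(\frac12[t]+\frac12[t'])$ is negative and bounded away from zero. Since $a$ is bounded, for all large $\lambda$ every conflicting set $A$ satisfies

$$m_\lambda(A)\le0,\quad\text{or}\quad A\supset\{t,\overline{t'}\}\text{ for some }t,t'\text{ with }\operatorname{dist}(t,t')<\delta_1. \tag{9}$$

In the second case $m_\lambda(A)\le a(\frac12[t]+\frac12[\overline{t'}])$, which tends to zero uniformly as $\delta_1\to0$, by (4). Thus $\Gamma(\lambda)\to0$ as $\lambda\to\infty$. Apply the weighted rule with only $jl$ of the unlabeled samples, and let $j$ tend to infinity slowly enough with $l$. This attains the full exponent.

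Now let $T=\bigcup_mT_m$. In $\mathbb R^n$ the empirical distribution function of $u$ samples deviates from the true one by more than $x$, in supremum norm, with probability at most $C_ne^{-ux^2}$ (Kiefer, 1961). Choose the first $m$ for which $T_m$ contains a mixture within $(l/u)^{1/4}$ of the empirical distribution function of the unlabeled samples, or $m=1$ if there is none. Then use the rule for $T_m$, with a smaller positive tolerance if necessary.

Let $m(t)$ be the first index with $t\in T_m$. The mixtures of $T_{m(t)-1}$ are at positive distance from that of $t$, by compactness and (A2). For large $l$ we therefore choose $m(t)$, except with probability $C_ne^{-\sqrt{ul}}=o(\rho_t^l)$. □

To show that a finite ratio suffices, we add a smoothness assumption.

**(A3)** $T\subset\mathbb R^d$, and the positive densities $p_t$ are defined on an open set containing $T$. There $\log p_t(x,\theta)$ is three times continuously differentiable in $t$, with derivatives of orders one to three bounded by a function $M(x)\ge1$. For some $c>0$, $\sup_{t\in T}\int e^{cM}q_t<\infty$. The Fisher information matrix $J_t$ of $q_t$ is positive definite on $T$.

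Since $q_t=\rho_tw_t\cosh h_t$, both $M$ and $|h_t|$ have a uniformly bounded exponential moment under $w_t$. This justifies the differentiations under the integral sign below. Near $T$, the derivatives of $\log w_t$ and $h_t$ up to order three are $O(M)$, and those of $\log q_t$ of order $j\le3$ are $O(M^j)$.

Write $\nabla$ for the gradient in $t$ and $E_w$ for expectation under $w_t$. Let $I_t$ be the Fisher information matrix of $w_t$, and put

$$v_t=E_wh_t^2>0,\qquad V_t=E_w[\nabla h_t\nabla h_t^{\top}]-\frac{E_w[h_t\nabla h_t]\,E_w[h_t\nabla h_t]^{\top}}{v_t}.$$

**Theorem 2.** *Assume (A1)–(A3). Then $\lambda^*$ is finite if and only if $\varepsilon$ is feasible. In that case $\lambda^*J_t+I_t-V_t$ is positive semidefinite at every interior point $t$ of $T$.*

**Proof.** If $\varepsilon$ is not feasible, some $t$ has a conflicting set in each of its neighborhoods. Then $\Gamma(\lambda)\ge F_\lambda([t])=\alpha_t>0$ for all $\lambda$.

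Suppose $\varepsilon$ is feasible. Let $\nu=(1-s)[t]+s[\overline{t+z}]$, with $s=\frac12+\sigma$. By (3),

$$e^{a(\nu)}=\int w_t^{1-s}w_{t+z}^s\cosh\big((1-s)h_t-sh_{t+z}\big),\qquad e^{b(\nu)}=\int q_t^{1-s}q_{t+z}^s.$$

The argument of the hyperbolic cosine is $-2\sigma h_t-\frac12z\cdot\nabla h_t+O\big((|\sigma||z|+|z|^2)M\big)$. Moreover $\int w_t^{1-s}w_{t+z}^s=1-\frac12s(1-s)z^\top I_tz+O(|z|^3)$, and likewise for $q$ with $J_t$. Uniformly in $t$, Taylor's formula therefore gives

$$\begin{aligned}
a(\nu)&=\tfrac18\big\{E_w(4\sigma h_t+z\cdot\nabla h_t)^2-z^\top I_tz\big\}+O\big((|z|+|\sigma|)^3\big),\\
b(\nu)&=-\tfrac18z^\top J_tz+O\big((|z|+|\sigma|)^3\big).
\end{aligned} \tag{10}$$

The quadratic part is smallest at $\sigma=-z\cdot E_w[h_t\nabla h_t]/(4v_t)$. Call the corresponding measure $\nu_{t,z}$. Then

$$a(\nu_{t,z})=\tfrac18z^\top(V_t-I_t)z+O(|z|^3),\qquad b(\nu_{t,z})=-\tfrac18z^\top J_tz+O(|z|^3). \tag{11}$$

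Choose $\lambda_1$ so that $\lambda_1J_t+I_t-V_t$ is uniformly positive definite. By (11) there is a $\delta_1>0$ such that $F_{\lambda_1}(\nu_{t,z})\le0$ whenever $|z|<\delta_1$. This inequality persists for larger $\lambda$. By (9), $\Gamma(\lambda)=0$ for all large $\lambda$.

Finally, fix an interior point $t$ and $\lambda>\lambda^*$. For small $z$ the pair $\{t,\overline{t+z}\}$ is conflicting, by (2). The function $F_\lambda(\nu)$ is convex in $\sigma$. By (10), for a large constant $C$ and small $z\ne0$, its values at $\sigma=\pm C|z|$ exceed its value at $0$. Its minimizer is thus $O(|z|)$, and

$$0\ge m_\lambda(\{t,\overline{t+z}\})=\tfrac18z^\top(V_t-I_t-\lambda J_t)z+O(|z|^3).$$

Let $z\to0$ along each direction, and then let $\lambda\downarrow\lambda^*$. □

*Interpretation.* Equation (11) has no linear term. An error $z$ in the parameter costs an amount of order $l|z|^2$ in the logarithm of the failure probability, while the unlabeled samples penalize that error by an amount of order $u|z|^2$. The two effects have the same order, which is why a finite ratio removes the loss of exponent entirely.

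## 4. The value of unlabeled samples above the critical number

We next ask what is still lost once the exponent is intact.

**Theorem 3.** *Assume (A1)–(A3), let $\varepsilon$ be feasible, and let $u/l\to\lambda\in(\lambda^*,\infty]$. Let $t_0$ be an interior point of $T$ at which $|E_w\cos(\omega h_{t_0})|<1$ for all $\omega\ne0$. Evaluate $v,I,J,V$ at $t_0$, and put*

$$\gamma=1/\lambda,\qquad \kappa=\left(\frac{\det(J+\gamma I)}{\det(J+\gamma I-\gamma V)}\right)^{1/2}.$$

*(i) For every sequence $t=t_l\to t_0$, the weighted rule satisfies*

$$\Pi_t(l,u)\sim\Pi_{\bar t}(l,u)\sim\kappa\,\frac{e^{-\alpha_tl}}{\sqrt{2\pi vl}}.$$

*(ii) Every rule satisfies*

$$\lim_{K\to\infty}\ \liminf_{l\to\infty}\ \sup_{|t-t_0|\le K/\sqrt u}\sqrt{2\pi vl}\;e^{\alpha_tl}\,\frac{\Pi_t(l,u)+\Pi_{\bar t}(l,u)}2\ \ge\ \kappa.$$

*If $\varepsilon=0$, both statements also hold with $(R_t(l,u)-R_t^*)/(1-2R_t^*)$ in place of $\Pi_t(l,u)$.*

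The condition on $t_0$ says that $\theta h_{t_0}(X)$ is nonlattice. It holds whenever $h_{t_0}(X)$ has a nonatomic part. The average in (ii) corresponds to the uniform prior on the two labelings used by Castelli and Cover.

**Proof.** Put $\Sigma=J+\gamma I$. By Theorem 2, $\Sigma-\gamma V$ is positive definite. Write $t=t_l$ and

$$t(k)=t+k/\sqrt u,\qquad Q_K=[-K,K]^d,\qquad D(k)=\log\frac{L(\overline{t(k)})}{L(t)}.$$

For an event $E$ let $\Phi(E)=\sqrt{2\pi vl}\,\rho_t^{-l}P_t(E)$.

Choose a closed ball $N$ about $t_0$ in the interior of $T$. Take it so small that $N$ and its mirror image $\bar N$ have diameter less than $\delta_0$, and that every pair with one point in each is conflicting. Step 2 imposes a further bound on its radius, independent of $l$ and $K$. Throughout, $l$ is large, and $c,C$ are positive constants.

*Step 1: distant competitors.* Let $G$ be the event that $L(t)\le L^*$ and $L(t')\ge L(t)$ for some $t'\notin N\cup\bar N$. We show that

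$$\Phi(G)\to0. \tag{12}$$

Fix $\lambda^*<\lambda_1<\lambda_2<\lambda$, and let $N'$ be the concentric closed ball of half the radius. Consider all sets $A_0\cup\{t',t''\}$ with $A_0$ conflicting, $t'\notin N\cup\bar N$ and $t''\in N'$. Their closure $\mathcal A$ in the Hausdorff metric is compact. Each $A\in\mathcal A$ contains two points with different mixtures.

The functions $m_{\lambda_i}$ are continuous in the Hausdorff metric, because $F_{\lambda_i}$ is uniformly continuous in the Wasserstein metric. Since $\Gamma(\lambda_1)=0$, it follows that $m_{\lambda_1}\le0$ on $\mathcal A$.

We claim that $m_{\lambda_2}<0$ on $\mathcal A$. Let $\nu$ attain $m_{\lambda_1}(A)$. If $b(\nu)<0$, then $F_{\lambda_2}(\nu)<0$. Otherwise (4) forces $\nu=\frac12[t_1]+\frac12[\bar t_1]$ for some $t_1$, so that $F_{\lambda_2}(\nu)=0$ and $g_\nu=w_{t_1}/2$. Choose $t_2\in A$ with $q_{t_2}\ne q_{t_1}$, and apply (7) in the direction of $t_2$. The first term is

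$$E_\nu\big[\log(w_{t_2}/w_{t_1})(X_1)+\theta_1h_{t_2}(X_1)\big]\le0,$$

by averaging over the fair sign $\theta_1$ and using Jensen's inequality. The second term is strictly negative. This proves the claim.

By compactness, $m_{\lambda_2}\le-c$ on $\mathcal A$. On $G$ we then have

$$L(t)\le\sup_{A\in\mathcal A}\min_AL\le\sup\{L_\nu:F_{\lambda_2}(\nu)\le-c\}.$$

Since $u\ge\lambda_2l$, the version of (6) for negative $y$ gives (12).

*Step 2: nearby competitors.* Fix $K$. We show that for every cube $Q$ of side $2K$, every $k_0\in Q$ with $t(k_0)\in N$, and every $y\ge0$,

$$\Phi\Big\{\max_QD\ge0,\ \ \max_QD-D(k_0)\ge y\Big\}\le C_Ke^{-c|k_0|^2-y}. \tag{13}$$

Let $z=k_0/\sqrt u$ and $\nu=\nu_{t,z}$, and let $s$ be the weight that $\nu$ gives to $\overline{t+z}$. Then $L(t)=L_\nu e^{-sD(k_0)}$. If $N$ is small, $s\in[\frac14,\frac34]$. By (11) and the positive definiteness of $\Sigma-\gamma V$, the mass of $L_\nu$ is then at most $e^{-2c|k_0|^2}$. If $B$ denotes the event in (13), this gives

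$$\Phi(B)\le C\sqrt l\,e^{-2c|k_0|^2}E_\nu[e^{-sD(k_0)};B]. \tag{14}$$

Under $W_\nu$ a labeled sample has density $\exp\{O(|z|(M+|h_t|))\}$ relative to $w_t/2$. An unlabeled sample has density $\exp\{O(|z|M)\}$ relative to $q_t$. For small $N$ these relative densities are $1+O(|z|)$ in $L^2$. Hence $M$ keeps a uniformly bounded exponential moment under both laws, and so does $|h_t|$ under the first.

Split the training set into three independent blocks: two halves of the labeled samples, and the unlabeled samples. Write $D=D_1+D_2+D_3$ accordingly, and put $\Omega_j=\max_QD_j-D_j(k_0)\ge0$.

The summands of $D_1(k_0)$ and $D_2(k_0)$ equal $-2\theta h_t+O(|z|M)$. For small $N$ their variances are bounded below and their third absolute moments are bounded above. The Berry–Esseen theorem gives

$$\sup_xW_\nu\{D_i(k_0)\in[x,x+1]\}\le C/\sqrt l,\qquad i=1,2. \tag{15}$$

On $B$, some $j$ has $3\Omega_j\ge\max(y,-D(k_0))$. For each $j$ choose $i\in\{1,2\}$ different from $j$, and condition on the two blocks other than $i$. Summing (15) over unit intervals yields

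$$E_\nu[e^{-sD(k_0)};B]\le\frac C{\sqrt l}\sum_jE_\nu[e^{3\Omega_j};3\Omega_j\ge y]\le\frac{Ce^{-y}}{\sqrt l}\sum_jE_\nu e^{6\Omega_j}. \tag{16}$$

It remains to bound the last expectation. For $k\in Q$, the gradient $\nabla_kD_j(k)$ is $u^{-1/2}$ times a sum of $O(u)$ independent terms, each bounded by $CM$. These terms are the gradients of $\log g_{t'}(X,-\theta)$ or of $\log q_{t'}(X')$ at $t'=t(k)$. At $t'=t$ they have mean zero under $w_t/2$ and $q_t$, respectively. By the bounds on second derivatives and on the relative densities, their means under $W_\nu$ are $O_K((1+|k_0|)/\sqrt u)$.

At any fixed argument, the moment generating function of each scaled term is therefore at most $1+C(1+|k_0|)/u$. Consequently, for each fixed $\beta>0$,

$$\sup_{k\in Q}E_\nu e^{\beta|\nabla_kD_j(k)|}\le e^{C_{K,\beta}(1+|k_0|)}.$$

With $m=d+1$, Morrey's inequality gives $6\Omega_j\le\beta_K(\operatorname{avg}_Q|\nabla_kD_j|^m)^{1/m}$. The function $x\mapsto\exp\max(x^{1/m},m)$ is convex, so Jensen's inequality gives

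$$e^{6\Omega_j}\le e^m+\operatorname{avg}_Qe^{\beta_K|\nabla_kD_j|}.$$

Thus $E_\nu e^{6\Omega_j}\le e^{C_K(1+|k_0|)}$. With (14) and (16), this proves (13).

Let $G_K$ be the event that $D(k)\ge0$ for some $k\notin Q_K$ with $t(k)\in N$. Tile $\mathbb R^d$ by cubes of side $2$, and sum (13) with $y=0$ over the cubes containing such a $k$. We obtain

$$\lim_{K\to\infty}\limsup_{l\to\infty}\Phi(G_K)=0. \tag{17}$$

*Step 3: a local limit theorem.* Let $W$ be the law with density $L_0=\sqrt{L(t)L(\bar t)}$. Under $W$ we have $X_i\sim w_t$ and $X_j'\sim q_t$, and the labels are independent fair signs. This is the case $z=0$ of Step 2. Put $S=\sum_i\theta_ih_t(X_i)$, and define $\Lambda^\pm$ by

$$L(t(k))=L_0e^{S+\Lambda^+(k)},\qquad L(\overline{t(k)})=L_0e^{-S+\Lambda^-(k)}.$$

Let $\xi\sim\mathcal N(0,\Sigma)$ and $\zeta\sim\mathcal N(0,\gamma V)$ be independent, and put $\Lambda_\infty^\pm(k)=k\cdot(\xi\pm\zeta)-\frac12k^\top\Sigma k$. We claim that for fixed $K$ and $y$, as finite measures on $[-y,y]\times C(Q_K)^2$,

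$$\sqrt{2\pi vl}\;W\{|S|\le y,\ (S,\Lambda^+,\Lambda^-)\in\cdot\,\}\ \Longrightarrow\ \text{Lebesgue}\otimes\operatorname{Law}(\Lambda_\infty^+,\Lambda_\infty^-). \tag{18}$$

Define $Y_l=(\xi_l,\zeta_l)$ by

$$\xi_l=\frac1{\sqrt u}\Big(\sum_i\nabla\log w_t(X_i)+\sum_j\nabla\log q_t(X_j')\Big),\qquad \zeta_l=\frac1{\sqrt u}\sum_i\theta_i\nabla h_t(X_i).$$

By Lyapunov's theorem, $(S/\sqrt l,Y_l)$ has a centered normal limit whose first coordinate has variance $v$. The fair signs make $\xi_l$ uncorrelated with $(S,\zeta_l)$. Given that the first coordinate is zero, the rest of the limit therefore has the law of $Y=(\xi,\zeta)$.

We now use the Fourier method for local limit theorems (Breiman, 1968, Chapter 10). The function $f(x)=(\sin^2x+\sin^2\sqrt2x)/x^2$ is strictly positive and integrable. It equals $\int\hat f(\omega)e^{i\omega x}d\omega$ for a continuous $\hat f$ of compact support. For fixed $\omega_0$ and $\tau$,

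$$\sqrt{2\pi vl}\,E_W\big[f(S)e^{i\omega_0S+i\tau\cdot Y_l}\big]=\sqrt{2\pi v}\int\hat f\Big(\frac\omega{\sqrt l}-\omega_0\Big)E_We^{i\omega S/\sqrt l+i\tau\cdot Y_l}\,d\omega.$$

In the last expectation, each labeled sample contributes a factor of modulus at most $1-c\omega^2/l+C/u$ when $|\omega|/\sqrt l$ is below a small constant, by Taylor's formula. On the rest of the range of integration the modulus is at most $1-c$. This follows from the nonlattice condition and the locally uniform convergence of characteristic functions as $t\to t_0$.

The integrand is thus dominated by $Ce^{-c\omega^2}$. By Fourier inversion for the normal limit, the right-hand side tends to

$$2\pi\hat f(-\omega_0)\,Ee^{i\tau\cdot Y}=\int f(x)e^{i\omega_0x}dx\ Ee^{i\tau\cdot Y}.$$

Apply Lévy's continuity theorem and divide by $f$ on $[-y,y]$. This proves the analogue of (18) for $(S,Y_l)$.

By Taylor's formula and the law of large numbers,

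$$\Lambda^\pm(k)-k\cdot(\xi_l\pm\zeta_l)+\tfrac12k^\top\Sigma k$$

is a sum of three remainders. Each depends on one block and tends to zero in $W$-probability, uniformly on $Q_K$. Since $D(0)=-2S$, (15) shows that any event $B$ depending on one block satisfies $\sqrt l\,W(B\cap\{|S|\le y\})\le C_yW(B)$. The remainders are therefore negligible in (18), which proves the claim.

*Step 4: proof of (i).* Put

$$\Psi_K=\tfrac12\Big(\max_{Q_K}\Lambda^--\max_{Q_K}\Lambda^+\Big).$$

Outside $G\cup G_K\cup\{S\le\Psi_K\}$ the weighted rule serves $t$. To see this, note that there $\max_NL>\max_{\bar N}L$, and suppose the rule fails. Then $L(t)\le L^*$, and since $G$ does not occur, $\{L\ge L(t)\}\subset N\cup\bar N$. Hence $\hat t\in N$. The maximizers over $N$ and $\bar N$ conflict, so $L^*\ge\max_{\bar N}L$ and $H\subset N$. Stage 2 then serves the ball of radius $\delta_0$ about $\hat t$. This ball contains $t$, a contradiction.

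Now

$$\Phi\{S\le\Psi_K\}=\sqrt{2\pi vl}\,E_W[e^S;S\le\Psi_K].$$

The part with $S<-y$ is at most $Ce^{-y}$, by (15). On the part with $S>y$ we have $\max_{Q_K}D\ge\max_{Q_K}\Lambda^+\ge0$ and $D(0)<-2y$, so (13) bounds it by $C_Ke^{-2y}$. To the remaining part we apply (18), under whose limit the set $\{S=\Psi_K\}$ is null. Letting $y\to\infty$ gives

$$\Phi\{S\le\Psi_K\}\to Ee^{\Psi_K^\infty},$$

where $\Psi_K^\infty$ is formed from $\Lambda_\infty^\pm$.

As $K\to\infty$, $\max_{Q_K}\Lambda_\infty^\pm$ increases to $\frac12(\xi\pm\zeta)^\top\Sigma^{-1}(\xi\pm\zeta)$. Thus $\Psi_K^\infty\to-\xi^\top\Sigma^{-1}\zeta$, and

$$e^{\Psi_K^\infty}\le\exp\{\tfrac14(\xi-\zeta)^\top\Sigma^{-1}(\xi-\zeta)\}.$$

This bound is integrable, because $\xi-\zeta$ has covariance $\Sigma+\gamma V\prec2\Sigma$. Therefore

$$\lim_{K\to\infty}Ee^{\Psi_K^\infty}=Ee^{-\xi^\top\Sigma^{-1}\zeta}=Ee^{\frac12\zeta^\top\Sigma^{-1}\zeta}=\Big(\frac{\det\Sigma}{\det(\Sigma-\gamma V)}\Big)^{1/2}=\kappa. \tag{19}$$

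With (12) and (17), this gives $\limsup\Phi\{\hat\phi\text{ does not serve }t\}\le\kappa$.

For the reverse inequality, reverse all the labels. This exchanges $L(t')$ with $L(\overline{t'})$ and $P_t$ with $P_{\bar t}$, and it preserves $L^*$. Let $\bar G,\bar G_K$ be the images of $G,G_K$. By the argument above, the rule serves $\bar t$ on $\{S<\Psi_K\}$ outside $\bar G\cup\bar G_K$. On $\{|S|\le y\}$ we have $L(t)\le e^{2y}L(\bar t)$. Hence

$$\Phi\{\hat\phi\text{ serves }\bar t\}\ge\Phi\{|S|\le y,\ S<\Psi_K\}-e^{2y}\Phi(G\cup G_K).$$

Let $l$, then $K$, then $y$ tend to infinity. By (12) and (17)–(19), the lower limit of the left-hand side is at least $\kappa$. A classifier serving $\bar t$ does not serve $t$, so (i) follows for $t$. The argument for $\bar t$ is the same.

When $\varepsilon=0$, (2) gives

$$\mathbf 1\{\hat\phi\text{ serves }\bar t\}\le\frac{r_t(\hat\phi)}{1-2R_t^*}\le\mathbf 1\{\hat\phi\text{ does not serve }t\},$$

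which yields the statement for the mean.

*Step 5: proof of (ii).* Take $t=t_0$. Let the loss $\ell_{t'}(\phi)$ be either $\mathbf 1\{r_{t'}(\phi)>\varepsilon\}$ or $r_{t'}(\phi)/(1-2R_{t'}^*)$. In both cases (2) gives, uniformly in $\phi$,

$$\inf_{k\in Q_K}\ell_{t(k)}(\phi)+\inf_{k\in Q_K}\ell_{\overline{t(k)}}(\phi)\ge1-o(1).$$

Put $U^\pm=\int_{Q_K}e^{\Lambda^\pm(k)}dk$. Every rule then satisfies

$$\int_{Q_K}\rho_{t(k)}^{-l}\Big(E_{t(k)}\ell_{t(k)}(\hat\phi)+E_{\overline{t(k)}}\,\ell_{\overline{t(k)}}(\hat\phi)\Big)dk\ge(1-o(1))\,E_W\min(e^SU^+,e^{-S}U^-).$$

Apply (18), let $y\to\infty$, and use $\int\min(e^xU^+,e^{-x}U^-)\,dx=2\sqrt{U^+U^-}$. The left-hand side of (ii) is seen to be at least

$$E\sqrt{U_\infty^+U_\infty^-}\,\big/\operatorname{vol}Q_K$$

for every $K$, where $U_\infty^\pm$ are formed from $\Lambda_\infty^\pm$.

Let $k_*=\Sigma^{-1}\zeta$ and $Q_K'=\{k:k+k_*\in Q_K,\ k-k_*\in Q_K\}$. By the Cauchy–Schwarz inequality,

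$$\sqrt{U_\infty^+U_\infty^-}\ge\int_{Q_K'}e^{\frac12\Lambda_\infty^+(k+k_*)+\frac12\Lambda_\infty^-(k-k_*)}dk=e^{\frac12\zeta^\top\Sigma^{-1}\zeta}\int_{Q_K'}e^{k\cdot\xi-\frac12k^\top\Sigma k}dk.$$

Given $\zeta$, the last integral has expectation $\operatorname{vol}Q_K'$, and $\operatorname{vol}Q_K'/\operatorname{vol}Q_K\to1$ as $K\to\infty$. Fatou's lemma and (19) give the lower bound $\kappa$. □

*Example 1: normal mixtures.* Let $f_1\ne f_2$ be normal, with unknown means, covariances and prior. Every compact set of such parameters that is closed under mirror images satisfies (A1)–(A3), with $M=C(1+|x|^2)$. Identifiability and the positivity of $J$ follow from the linear independence of nonzero polynomial multiples of distinct normal densities. The nonlattice condition holds because $h_t$ is a nonconstant polynomial. Theorems 1–3 therefore apply.

For the whole normal family and $0<\varepsilon<\frac12$, *the full exponent is attainable if and only if $u/l\to\infty$.* Sufficiency is Theorem 1(ii). For necessity, fix $\eta$ with $\tau=2\eta-1>2\varepsilon$, so that $\frac12-R^*>\varepsilon$. Take identity covariances and means $(1-\tau)t$ and $-(1+\tau)t$ on the first axis, with $t>0$. With $\beta=\frac12\log(\eta/\bar\eta)$ we find

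$$I_t=\tau^2,\qquad V_t=1+\tau^2t^2-\frac{t^2(1+\beta\tau)^2}{t^2+\beta^2}.$$

As $t\to0$, $V_t-I_t\to1-\tau^2>0$. Meanwhile $J_t\to0$, since the score of the mixture vanishes at $t=0$. By Theorem 2, compact subfamilies have arbitrarily large $\lambda^*$. Since a rule may ignore extra samples, (8) excludes any subsequence on which $u/l$ is bounded.

*Example 2: a binary observation.* Let $x=\pm1$ and

$$p_t(x,\theta)=\frac{e^{\theta(\beta x+t)}}{4\cosh\beta\cosh t},\qquad |t|\le t_1<\beta,$$

and let $T$ consist of this interval and a mirrored copy. The two densities are known up to an interchange and the prior is unknown, as in Castelli and Cover (1996). The Bayes classifier is $x$ on one copy and $-x$ on the other, and $1-2R^*=\tanh\beta$. Thus $\varepsilon=0$ is feasible, and a finite set conflicts exactly when it meets both copies.

At $t=0$ we have $I=0$, $V=1$ and $J=\tanh^2\beta$. For $\nu=\frac12[t]+\frac12[\overline{t'}]$,

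$$a(\nu)=\log\cosh\frac{t-t'}2\le\frac{(t-t')^2}8,\qquad b(\nu)\le-\frac{\|q_t-q_{t'}\|_1^2}8\le-\frac{(t-t')^2\tanh^2\beta}{8\cosh^4t_1}.$$

Theorem 2 and (5) now give

$$(1-2R^*)^{-2}\le\lambda^*\le(1-2R^*)^{-2}\cosh^4t_1.$$

For $R^*=0.1$ and $0.4\le\eta\le0.6$, the critical ratio lies between $1.56$ and $1.70$. So the mean excess risk in (1) has its full exponent with $u=1.7\,l$, and no rule achieves this throughout the family with $u=1.5\,l$. Theorem 3 applies at interior points with $t/\beta$ irrational. For such $t$ near zero and $u=2l$, it gives $\kappa\approx2.14$, while $\alpha\approx0.51$.

## 5. Discussion and conclusions

The exponent of Castelli and Cover does not require infinitely many unlabeled samples. For every positive tolerance, any $u$ with $u/l\to\infty$ preserves it in a countable union of compact identifiable families. In a smooth compact family a finite ratio suffices, and the least such ratio is the number $\lambda^*$ of Eq. (5). Below it, the best possible worst-case loss of exponent is $\Gamma(\lambda)>0$.

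Above the critical ratio only a constant factor is lost. With a known mixture, Step 3 gives $\Pi(l,\infty)\sim e^{-\alpha l}/\sqrt{2\pi vl}$, which is an instance of the theorem of Bahadur and Ranga Rao (1960). Theorem 3 can therefore be written as

$$\frac{\Pi(l,u)}{\Pi(l,\infty)}\sim\left(\frac{\det(uJ+lI)}{\det(uJ+lI-lV)}\right)^{1/2}.$$

Each additional labeled sample multiplies the failure probability asymptotically by $e^{-\alpha}$. For any fixed integer $j>(\log\kappa)/\alpha$ and all large $l$, it follows that

$$\Pi(l+j,u)<\Pi(l,\infty).$$

At the points considered in Example 2, with $u=2l$, two more labeled samples are worth more than infinitely many more unlabeled ones.

These statements extend to the mean risk when the Bayes classifier is locally constant. That restriction cannot be removed: otherwise Theorems 1 and 2 show that no finite ratio gives the mean risk its full exponent. We have not determined the constant at $\lambda=\lambda^*$, at lattice points or on the boundary of $T$, and we make no claim that the weighted rule is efficient to compute.
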